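\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemme}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{hyp}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ob}{\overline{\Omega}}
\newcommand{\Gb}{\overline{G}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\vp}{\varphi}
\newcommand{\vr}{\varrho}
\newcommand{\IO}{\int_{\Omega}}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Wardrop equilibria and Beckmann's problem:\\ a short proof of the equivalence by duality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hatchi \cite{hatchi} proved that the long-term anisotropic traffic problem, posed on measures on generalized curves, has the same value as a Beckmann problem posed on vector fields. We give a short proof of this theorem. One inequality, obtained by testing the divergence constraint with a shortest-path potential, yields the required measure on curves through the Hahn--Banach and Riesz theorems. The flux is not regularized and no approximate traffic plans are built. The proof works for continuous directions, any bounded open set and any exponent $q>1$.
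\end{abstract}

\section{Introduction}

Congested traffic has two classical descriptions, both dating from 1952. Wardrop \cite{wardrop} follows the commuters along their routes, while Beckmann \cite{beckmann} records only the flux through each point. A continuous version of the first description was introduced in \cite{cjs}. Anisotropic versions arise as limits of dense networks, first for cartesian grids \cite{baillon} and then for general networks (see \cite{hatchi}). The main result of \cite{hatchi}, its Theorem~2.1, states that in the general model the two descriptions have the same minimal cost. Our purpose is to simplify its proof.

\subsection{Presentation of the continuous model}

Let $\Omega\subset\RR^d$ be a bounded open set and let $1<q<\infty$. The model involves $N$ fields of directions $v_1,\dots,v_N$ and a cost $\Gb(x,r)$, paid at $x$ when the flow in the $k$-th direction is $r_k\ge0$.

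\textbf{Marginals:} Sources and sinks are Borel probability measures $f_-$ and $f_+$ on $\Ob$. We put $f=f_+-f_-$.

\textbf{Generalized curves:} Let $\Lc$ be the set of pairs $(\gamma,\rho)$, with $\gamma:[0,1]\to\Ob$ Lipschitz and $\rho\in L^1([0,1],\RR_+^N)$, such that
\[
\dot\gamma(t)=\sum_{k=1}^N\rho_k(t)\,v_k(\gamma(t))\quad\text{for a.e. }t.
\]
It carries the Borel structure of $C([0,1],\RR^d)\times L^1([0,1])^N$, and we write $e_t(\gamma,\rho)=\gamma(t)$. A probability measure $Q$ on $\Lc$ belongs to $\Qc(f_-,f_+)$ if ${e_0}_\#Q=f_-$ and ${e_1}_\#Q=f_+$. Its traffic in the $k$-th direction is the measure $m_k^Q$ on $\Ob$ given by
\[
\int_{\Ob}\xi\,dm_k^Q=\int_{\Lc}\int_0^1\xi(\gamma(t))\,\rho_k(t)\,dt\,dQ(\gamma,\rho),\qquad \xi\ge0.
\]
We write $Q\in\Qc^q(f_-,f_+)$ if, in addition, every $m_k^Q$ has a Lebesgue density in $L^q(\Omega)$. The vector of these densities is denoted by $m^Q$. The traffic problem is
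\begin{equation}\label{W}
\inf_{Q\in\Qc^q(f_-,f_+)}\IO\Gb(x,m^Q(x))\,dx.
\end{equation}

\textbf{Fluxes:} With the convention $\inf\emptyset=+\infty$, the cost of a flux $s\in\RR^d$ at $x$ is
\begin{equation}\label{Gc}
\Gc(x,s)=\inf\Big\{\Gb(x,r):\ r\in\RR_+^N,\ \sum_{k=1}^Nr_kv_k(x)=s\Big\},
\end{equation}
and Beckmann's problem is
\begin{equation}\label{B}
\inf_{\sigma\in L^q(\Omega,\RR^d)}\Big\{\IO\Gc(x,\sigma(x))\,dx:\ -\dive\sigma=f\Big\}.
\end{equation}
The constraint means that
\begin{equation}\label{div}
\IO\nabla u\cdot\sigma\,dx=\int_{\Ob}u\,df
\end{equation}
for all $u\in C^1(\Ob)$, the space of restrictions of functions in $C^1(\RR^d)$. For $\sigma\in L^1$, identity \eqref{div} then holds for every Lipschitz $u:\RR^d\to\RR$. Indeed, the mollifications of $u$ converge uniformly, and their gradients converge boundedly and a.e.

\subsection{Assumptions and earlier work}

We use only two assumptions.

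\begin{hyp}\label{h1}
The fields $v_k:\RR^d\to\RR^d$ are continuous and $|v_k|\le1$.
\end{hyp}

\begin{hyp}\label{h2}
The function $\Gb:\Omega\times\RR_+^N\to\RR_+$ is measurable in $x$, continuous in $r$ and nondecreasing in each $r_k$. Moreover $\Gb(x,r)\ge a|r|^q-b$ for some constants $a,b>0$.
\end{hyp}

Both hold in \cite{hatchi}. There the $v_k$ are $C^1$ unit fields on $\RR^d$ and
\[
\Gb(x,r)=\sum_{k=1}^Nc_k(x)\,G(x,v_k(x),r_k),
\]
where the $c_k$ are positive and continuous on $\Ob$, and $G(x,v,\cdot)$ is nonnegative and nondecreasing with $q$-growth. In that paper $m_k^Q$ is lifted to $\Ob\times\mathbb S^{d-1}$ by $x\mapsto(x,v_k(x))$, and its Lebesgue density is written $m^Q(x,v_k(x))$.\footnote{This is the normalization used in the proof of \cite[Theorem~2.1]{hatchi}. Taking densities with respect to $c_k\,dx$ instead amounts to replacing $r_k$ by $r_k/c_k(x)$ in $\Gb$, which preserves Assumption~\ref{h2}.} Thus \eqref{W} and \eqref{B} are the two problems compared in \cite[Theorem~2.1]{hatchi}. We do not need the other hypotheses made there: a Lipschitz boundary, $q<d/(d-1)$, convexity of $G$, and directions that positively span $\RR^d$.

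The difficulty is to pass from a flux to a measure on curves, and two methods are in use. The first is the Dacorogna--Moser flow, applied to traffic in \cite{bcs,bc,santambrogio,hatchi}. Its simplest form, to our knowledge, is Santambrogio's \cite[Proposition~1.3]{santambrogio}, which is the isotropic counterpart of Proposition~\ref{dec} below. One smooths the flux on a larger domain, makes the marginals positive, and identifies their transport along a flow by uniqueness for the continuity equation. One then reparametrizes the curves and passes to the limit by tightness and semicontinuity. With variable directions, one must also correct the smoothed flows, because convolution does not preserve the relation $\sigma=\sum_k\vr_kv_k$. The second method, used by Brasco and Petrache \cite{bp} for isotropic costs, invokes Smirnov's decomposition theorem \cite{smirnov}. That theorem is itself proved by smoothing and flows (see \cite{rw}) or by approximation with networks \cite{ps}.

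We replace these constructions by one inequality, Lemma~\ref{toll}, and one application of the Hahn--Banach theorem. Obtaining measures on curves by duality is not a new idea. It underlies the duality between modulus and plans of Ambrosio, Di Marino and Savar\'e \cite{ads}. The closest argument we know is that of Durand-Cartagena, Eriksson-Bique, Korte and Shanmugalingam \cite[Theorem~3.7]{deks}. Starting from a Poincar\'e inequality, they use a min-max theorem to find a measure with dominated traffic on a compact family of curves joining two points. Prescribing marginals through the Hahn--Banach theorem goes back to Strassen \cite{strassen}. Convex duality is also used to compare measures with trajectories in optimal control \cite{vinter}, and shortest-path potentials are classical for network flows \cite{ff}. Our contribution is to combine these ideas into a direct proof of the equivalence. We also add auxiliary directions that carry no flow, which removes every difficulty at the boundary.

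Section~\ref{s2} builds the measure on curves. Section~\ref{s3} deduces the theorem and the correspondence between minimizers.

\section{From flows to measures on generalized curves}\label{s2}

Throughout this section we fix $\vr\in L^1(\Omega,\RR_+^N)$ such that
\begin{equation}\label{flow}
-\dive\Big(\sum_{k=1}^N\vr_kv_k\Big)=f.
\end{equation}

\textbf{An enlarged set of curves:} Let $M=N+2d$, and let $v_{N+1},\dots,v_M$ be the vectors of the canonical basis and their opposites. Let $X$ be the set of pairs $\omega=(\gamma,\rho)$, with $\gamma:[0,1]\to\RR^d$ Lipschitz, $\gamma(0)\in\Ob$ and $\rho\in L^2([0,1],\RR_+^M)$, such that a.e.
\begin{equation}\label{X}
\dot\gamma=\sum_{k=1}^M\rho_k\,v_k(\gamma)\qquad\text{and}\qquad\sum_{k=1}^M\rho_k=\ell(\omega),\ \text{ a constant}.
\end{equation}
These curves may leave $\Ob$ and use the new directions. Our measure will be concentrated on curves that do neither.

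Two pairs satisfying \eqref{X}, with constants $\ell$ and $\ell'$, can be concatenated when the second starts where the first ends. We rescale them affinely to time intervals of lengths $\ell/(\ell+\ell')$ and $\ell'/(\ell+\ell')$, dropping a piece whose constant is $0$. The result satisfies \eqref{X}, and the integrals $\int\xi(\gamma)\rho_k\,dt$ add up.

We give $X$ the topology of uniform convergence of $\gamma$ and weak $L^2$ convergence of $\rho$. Then $\ell$ is continuous. On $K_n=\{\ell\le n\}$ the $\rho$'s are bounded, so the topology is metrizable, and the $\gamma$'s are $n$-Lipschitz. Any sequence in $K_n$ therefore has a subsequence along which $\gamma$ converges uniformly and $\rho$ weakly. For continuous $\xi$, the integrals $\int_0^t\xi(\gamma)\rho_k\,ds$ pass to the limit under such convergence, and hence so does \eqref{X} in integrated form. Thus $K_n$ is compact and these integrals are continuous on $K_n$. Since the open sets $\{\ell<n\}$ cover $X$, the space $X$ is locally compact and the integrals are continuous on $X$.

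\textbf{Tolls:} A toll is a family $w=(\vp,\psi,\xi_1,\dots,\xi_M)$ of nonnegative bounded continuous functions on $\RR^d$. The amount paid by a curve $\omega\in X$ is
\[
A_w(\omega)=\vp(\gamma(0))+\psi(\gamma(1))+L_\xi(\omega),\qquad L_\xi(\omega)=\sum_{k=1}^M\int_0^1\xi_k(\gamma)\rho_k\,dt,
\]
and the income collected from the flow $\vr$ is
\[
I(w)=\int\vp\,df_-+\int\psi\,df_++\sum_{k=1}^N\IO\xi_k\vr_k\,dx.
\]
Both are additive and positively homogeneous in $w$, and $A_w$ is continuous on $X$.

\begin{lemme}\label{toll}
If $A_w\ge1$ on $X$, then $I(w)\ge1$.
\end{lemme}

\begin{proof}
For $y\in\RR^d$, let
\[
u(y)=\inf\{\vp(\gamma(0))+L_\xi(\omega):\ \omega=(\gamma,\rho)\in X,\ \gamma(1)=y\}\ge0.
\]
Constant curves give $u\le\vp$ on $\Ob$, and the hypothesis gives $u+\psi\ge1$ on $\RR^d$.

The segment from $y$ to $z$ satisfies \eqref{X} with a constant $\rho$ that uses only the new directions, and with $\ell=\sum_i|z_i-y_i|$. Appending it to the curves that end at $y$, we get
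\[
u(z)\le u(y)+\max_k\|\xi_k\|_\infty\sum_{i=1}^d|z_i-y_i|.
\]
So $u$ is finite and Lipschitz on $\RR^d$, hence differentiable a.e.

Let $y$ be a point of differentiability and let $k\le N$. By Peano's theorem, the equation $\dot\alpha=v_k(\alpha)$ has a local solution with $\alpha(0)=y$. The arc $t\mapsto\alpha(ht)$ satisfies \eqref{X} with $\rho_k=h$ and the other components zero. Appending it, we get $u(\alpha(h))\le u(y)+\int_0^h\xi_k(\alpha(s))\,ds$. Letting $h\to0^+$ gives
\[
\nabla u(y)\cdot v_k(y)\le\xi_k(y).
\]
We now test \eqref{flow} with $u$:
\[
1\le\int(u+\psi)\,df_+=\int u\,df_-+\int\psi\,df_++\sum_{k=1}^N\IO(\nabla u\cdot v_k)\,\vr_k\,dx\le I(w).\qedhere
\]
\end{proof}

\begin{prop}\label{dec}
There exists $Q\in\Qc(f_-,f_+)$ such that $m_k^Q\le\vr_k\,dx$ for $k=1,\dots,N$.
\end{prop}

\begin{proof}
\textbf{Step 1: construction of $Q$.}
For $F$ in the space $C_b(X)$ of bounded continuous functions, set
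\[
P(F)=\inf\{I(w):\ w\text{ a toll},\ F\le A_w\text{ on }X\}.
\]
This functional is nonnegative, sublinear and finite (take $\vp$ constant). Lemma~\ref{toll} says that $P(1)\ge1$, so $t\le P(t)$ for every real constant $t$. By the Hahn--Banach theorem, there is a linear form $\Lambda$ on $C_b(X)$ such that
\begin{equation}\label{HB}
\Lambda(1)=1,\qquad\Lambda(F)\le I(w)\quad\text{whenever }F\le A_w.
\end{equation}
Taking $w=0$ shows that $\Lambda$ is positive. Since $X$ is a locally compact Hausdorff space, the Riesz theorem gives a Borel measure $Q$ on $X$ with $\int F\,dQ=\Lambda(F)$ for all compactly supported continuous $F$.

The continuous functions $\chi_n=\min\{1,(n+1-\ell)_+\}$ have compact support and increase to $1$. By monotone convergence and \eqref{HB}, every toll satisfies
\begin{equation}\label{key}
\int_XA_w\,dQ=\lim_{n\to\infty}\Lambda(\chi_nA_w)\le I(w).
\end{equation}
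Moreover $0\le1-\chi_n\le\ell/n$, and $\ell/n=A_w$ for $w=(0,0,\frac1n,\dots,\frac1n)$. Hence
\[
0\le1-\int_X\chi_n\,dQ=\Lambda(1-\chi_n)\le\frac1n\sum_{k=1}^N\IO\vr_k\,dx,
\]
and so $Q(X)=1$.

\textbf{Step 2: properties of $Q$.}
Apply \eqref{key} with $\vp=\psi=0$, with $\xi_k=\min\{1,\dist(\cdot,\Ob)\}$ for $k\le N$, and with $\xi_k=1$ for $k>N$. Here $I(w)=0$, so $Q$ is concentrated on the closed set $\{A_w=0\}$. On this set,
\[
\rho_k=0\ \text{ for }k>N\qquad\text{and}\qquad\ell(\omega)\int_0^1\min\{1,\dist(\gamma(t),\Ob)\}\,dt=0.
\]
Thus $\gamma$ stays in $\Ob$; when $\ell(\omega)=0$, this holds because $\gamma\equiv\gamma(0)$. Forgetting the last $2d$ components of $\rho$ therefore maps this set into $\Lc$. The map is Borel, because $L^1$ is separable and the $L^1$ distance to a fixed function is weakly lower semicontinuous on $L^2$. We may thus regard $Q$ as a probability measure on $\Lc$.

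Finally, apply \eqref{key} to tolls with a single nonzero component. This gives
\[
{e_0}_\#Q\le f_-,\qquad{e_1}_\#Q\le f_+,\qquad m_k^Q\le\vr_k\,dx.
\]
The first two inequalities compare probability measures, so they are equalities.
\end{proof}

\section{Equivalence of the two problems}\label{s3}

We first recall the standard fact that \eqref{Gc} can be solved measurably. For a normal integrand $h$, the function $x\mapsto\inf_rh(x,r)$ is measurable, and a minimizer can be chosen measurably on the set where one exists \cite[Theorem~14.37]{rockwets}. Given a measurable $\sigma$, let $h(x,r)$ equal $\Gb(x,r)$ if $r\in\RR_+^N$ and $\sum_kr_kv_k(x)=\sigma(x)$, and $+\infty$ otherwise. This integrand is normal, since the cost and the constraints are Carath\'eodory. By Assumption~\ref{h2}, its infimum is attained wherever it is finite. Consequently, if $\IO\Gc(x,\sigma)\,dx<\infty$, there is a measurable $\vr:\Omega\to\RR_+^N$ such that
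\begin{equation}\label{sel}
\sigma=\sum_{k=1}^N\vr_kv_k\qquad\text{and}\qquad\Gb(x,\vr(x))=\Gc(x,\sigma(x))\quad\text{a.e.}
\end{equation}
The lower bound on $\Gb$ shows that $\vr\in L^q$.

\begin{theo}\label{main}
Under Assumptions~\ref{h1} and~\ref{h2}, and in particular under those of \cite[Theorem~2.1]{hatchi},
\[
\inf\eqref{W}=\inf\eqref{B}.
\]
\end{theo}

\begin{proof}
\textbf{Step 1:} $\inf\eqref{W}\ge\inf\eqref{B}$.
This is the usual computation, as in \cite{bc,hatchi}. Given $Q\in\Qc^q(f_-,f_+)$, put $\sigma^Q=\sum_{k=1}^Nm_k^Qv_k\in L^q(\Omega,\RR^d)$. For $u\in C^1(\Ob)$,
\begin{align*}
\int u\,df&=\int_{\Lc}\big(u(\gamma(1))-u(\gamma(0))\big)\,dQ\\
&=\sum_{k=1}^N\int_{\Lc}\int_0^1(\nabla u\cdot v_k)(\gamma)\,\rho_k\,dt\,dQ=\IO\nabla u\cdot\sigma^Q\,dx.
\end{align*}
So $\sigma^Q$ is admissible for \eqref{B}, and $\Gc(x,\sigma^Q)\le\Gb(x,m^Q)$ by \eqref{Gc}.

\textbf{Step 2:} $\inf\eqref{W}\le\inf\eqref{B}$.
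Let $\sigma$ be admissible for \eqref{B} with finite cost, and let $\vr\in L^q$ satisfy \eqref{sel}. Proposition~\ref{dec} gives $Q\in\Qc(f_-,f_+)$ with $m_k^Q\le\vr_k\,dx$ for all $k$. Then $Q\in\Qc^q(f_-,f_+)$ and, since $\Gb$ is nondecreasing,
\begin{equation}\label{last}
\IO\Gb(x,m^Q)\,dx\le\IO\Gb(x,\vr)\,dx=\IO\Gc(x,\sigma)\,dx.
\end{equation}
Taking the infimum over $\sigma$ ends the proof.
\end{proof}

The same argument relates the minimizers of the two problems.

\begin{coro}
Suppose that the common value in Theorem~\ref{main} is finite.
\begin{enumerate}
\item A measure $Q\in\Qc^q(f_-,f_+)$ solves \eqref{W} if and only if $\sigma^Q$ solves \eqref{B} and $\Gb(x,m^Q)=\Gc(x,\sigma^Q)$ a.e.
\item If $\Gb$ is strictly increasing in each $r_k$, every solution of \eqref{B} equals $\sigma^Q$ for some solution $Q$ of \eqref{W}.
\item If $\Gb$ is convex in $r$, both problems have solutions.
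\end{enumerate}
\end{coro}

\begin{proof}
The first claim follows from
\[
\IO\Gb(x,m^Q)\,dx\ge\IO\Gc(x,\sigma^Q)\,dx\ge\inf\eqref{B}=\inf\eqref{W},
\]
where the first inequality also holds between the integrands.

For the second, take $\sigma$ optimal in Step~2 above. Then $Q$ is optimal and \eqref{last} is an equality. Strict monotonicity forces $m^Q=\vr$ a.e., so $\sigma^Q=\sigma$.

For the third, note that $\vr\mapsto\IO\Gb(x,\vr)\,dx$ is convex, coercive in $L^q$, and lower semicontinuous by Fatou's lemma. It therefore has a minimizer on the closed convex set of those $\vr\in L^q(\Omega,\RR_+^N)$ that satisfy \eqref{flow}. This set contains $m^Q$ for every $Q\in\Qc^q(f_-,f_+)$. Applying Proposition~\ref{dec} to the minimizer thus gives a solution of \eqref{W}, and the first claim gives a solution of \eqref{B}.
\end{proof}

The first claim makes precise the correspondence stated after Theorem~2.1 in \cite{hatchi}. Its pointwise condition cannot be omitted. In the cartesian model with $\Gb$ strictly increasing, take $f_-=f_+$ uniform on a small ball in $\Omega$, and let every commuter make the same short round trip parallel to an axis. Then $\sigma^Q=0$ is optimal, but $m^Q\ne0$, so $Q$ is not.

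\end{document}
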